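# Approximate Value Functions as Terminal Costs in Continuous-Time Predictive Control: Instability and Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate value function is a natural terminal cost for model predictive control (MPC), and a small approximation error is expected to cause a small loss of performance. This paper shows that in continuous time this can fail, and identifies input saturation as a cause. We consider smooth control-affine systems with a stabilizable linearization and a stage cost that is coercive in the state and quadratic in the input. The horizon is fixed, the sampling period is $h$, and the terminal cost has a small relative error $\varepsilon$. If the linearization along every optimal trajectory is controllable from the times at which the input is unsaturated, the relative loss is $O(\sqrt\varepsilon)$ uniformly in $h$. It is $O(\varepsilon)$ if the optimal value function also has a locally Lipschitz gradient. If instead a scalar optimal input is strictly saturated over the whole horizon, then, under a regularity and a sign condition, the worst-case loss has the exact order $\varepsilon/h$ for all $h$ above a multiple of $\varepsilon$. Both conditions hold for controllable linear-quadratic problems of order at least two with real eigenvalues. For the saturated double integrator, every horizon, and every small $\varepsilon$, we construct a terminal cost that traps an open set of states away from the origin for all $h$ below a multiple of $\varepsilon$. Optimizing over the horizon, with a slightly reduced stage cost, restores the loss $O(\varepsilon)$ for all $h$.

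## I. Introduction

With the optimal value function as terminal cost, MPC is optimal for every horizon and every sampling period. The classical substitute for this function is a terminal cost that satisfies a Lyapunov inequality [2]. Approximate dynamic programming offers another one, whose values are close to the optimal ones. In discrete time, closeness suffices: a small error yields stability and a small loss of performance [3], [4], see also [5].

Moreno-Mora and Streif [1] recently treated value iteration in continuous time. They show that an iterate whose errors are small relative to the cost over a horizon $T$ defines a stabilizing, nearly optimal controller. Their controller applies each optimal input over the entire horizon, and they leave the use of the iterate in MPC to future work. MPC applies only an initial piece of length $h$, and $h$ is usually much smaller than $T$.

For a relative error $\varepsilon$, relaxed dynamic programming [6] bounds the loss by a multiple of $\varepsilon/h$, which is void under fast sampling. A similar deterioration is familiar for greedy policies [7] and for the estimates on MPC without terminal cost [8], [9]. Long horizons give stability with general terminal costs when $h$ is fixed [10]. The relaxed Lyapunov condition of [5] becomes, as $h\to0$, a condition on the gradient of the terminal cost, which closeness of values does not imply. These results do not say whether the factor $1/h$ is real when the system and the lookahead $T$ stay fixed.

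We show that the answer depends on the optimal trajectories.

- If they are regular, in the sense of a controllability condition, the factor $1/h$ disappears. This requires no regularity of the terminal cost beyond lower semicontinuity and no differentiability of the value function (Theorem 1).
- If one of them is strictly saturated and satisfies Assumption 3, the order $\varepsilon/h$ is attained (Theorem 3). If the value function also has a Lipschitz gradient and the terminal cost has slope at most $L$, the worst loss over all $h$ has the exact order $\sqrt{\varepsilon L}$ for $1\lesssim L\lesssim1/\varepsilon$ (Theorems 2 and 3).
- For the linear-quadratic problems of Corollary 1, the loss therefore changes from order $\varepsilon/h$ to $O(\varepsilon)$ once the horizon outlasts the saturation.
- Stability itself can be lost. For the double integrator of [1] with an input bound, a terminal cost can pass the test of [1] with arbitrarily small constants and still destabilize MPC (Theorem 5). Instability can also occur without constraints, from one fixed state and for every horizon (Theorem 6).
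- A free horizon carries the guarantee of [1] over to every sampling period (Theorem 4).

The mechanism is procrastination. Near a saturated trajectory, some end points can be reached only by hesitating at the very beginning. One hesitation is cheap, so a shallow well in the terminal cost makes it optimal. MPC then applies the hesitation again and again.

The comparison trajectories in Lemma 3 follow the technique used to prove semiconcavity in the absence of singular minimizers [11]. Theorem 4 adapts the shifting argument of variable-horizon and finite-step Lyapunov MPC [12]–[14].

*Notation:* $\|\cdot\|$ is the Euclidean norm and $s_+:=\max\{s,0\}$. The solution from $x$ under the input $u$ is $x_u(t;x)$, or $x(t)$ for short. The letters $c,C$ denote positive constants that may change from line to line. They depend on the system, the cost, $T$, and the level $r$ below, but not on $\varepsilon$, $h$, $L$, or the terminal cost.

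## II. Problem Setup and Preliminaries

We consider
$$\dot x=f(x,u)=a(x)+G(x)u,\qquad \ell(x,u)=Q(x)+u^\top Ru,$$
with $x\in\mathbb R^n$, $R\succ0$, and locally square integrable inputs with values in $\mathbb U\subseteq\mathbb R^m$.

**Assumption 1.** The maps $a,G,Q$ are $C^2$, and $a,G$ grow at most linearly. Moreover, $a(0)=0$, $Q(0)=0$, and $Q(x)\ge q\|x\|^2$ for some $q>0$. The set $\mathbb U$ is closed and convex with $0$ in its interior, and $(Da(0),G(0))$ is stabilizable.

This assumption is in force throughout. Let
$$J_t(x,u):=\int_0^t\ell(x_u(s;x),u(s))\,ds,\qquad V(x):=\inf_uJ_\infty(x,u),$$
and let $\mathcal D:=\{V<\infty\}$ and $\mathcal B_r:=\{V\le r\}$. We fix $T>0$ and $r>0$.

**Lemma 1.** *The set $\mathcal D$ is open, $V$ is attained and continuous on it, and all sublevel sets are compact. On each of them, for all inputs and $t\in[0,T]$,*
$$c\|x\|^2\le V(x)\le C\|x\|^2,\qquad J_t(x,u)\ge ct\|x\|^2. \tag{1}$$

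*Proof.* On a bounded interval, Grönwall's inequality bounds the state in terms of $\|u\|_{L^2}$ and its value at any one instant. Trajectories of bounded cost thus have subsequences with weakly convergent inputs and uniformly convergent states, along which the cost is lower semicontinuous. This gives minimizers and compact sublevel sets.

A stabilizing linear feedback gives $V\le C\|x\|^2$ near the origin, and hence on sublevel sets. A trajectory of finite cost comes arbitrarily close to the origin. Applying its input from nearby states and then switching to the feedback shows that $\mathcal D$ is open and $V$ is upper semicontinuous.

If the state stays within $\|x\|/2$ of $x$ up to time $t$, then $J_t\ge qt\|x\|^2/4$. Otherwise, the first exit time $t'$ satisfies $\|x\|/2\le C(t'\|x\|+\sqrt{t'}\|u\|_{L^2(0,t')})$. Hence $t'\ge c$ or $\|u\|_{L^2(0,t')}\ge c\|x\|$, and in both cases $J_t\ge c\|x\|^2$. ∎

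### Predictive control with an approximate value function

For $0<\varepsilon\le1/2$, let $\mathcal W_\varepsilon$ be the set of lower semicontinuous functions $W:\mathbb R^n\to[0,\infty]$ with
$$(1-\varepsilon)V\le W\le(1+\varepsilon)V .$$
The conditions of [1, Lemma 1 and Theorem 1] imply these inequalities on the certified region, with $\varepsilon=c_e+c_\delta$ in the notation used there. We call a minimizer of
$$\phi(x):=\min_u\;J_T(x,u)+W(x_u(T;x)) \tag{2}$$
a *plan* from $x$. Given $h\in(0,T]$, MPC computes a plan at each time $kh$ and applies it for the duration $h$. The controller of [1] is the case $h=T$.

The *loss* $\Lambda_W(h)$ is the supremum of $J_\infty(x_0,u)/V(x_0)-1$ over all $x_0\in\mathcal B_r\setminus\{0\}$ and all closed-loop inputs $u$. We set
$$\Lambda(\varepsilon,h):=\sup_{W\in\mathcal W_\varepsilon}\Lambda_W(h).$$
A finite loss implies asymptotic stability with $\mathcal B_r$ in the region of attraction. Indeed, $V(x(t))$ is at most the remaining closed-loop cost, which tends to zero and never exceeds $(1+\Lambda_W(h))V(x_0)$.

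The *excess cost* of a trajectory from $x\in\mathcal D$ is
$$g(t):=J_t(x,u)+V(x(t))-V(x).$$
By dynamic programming, $g$ is nonnegative and nondecreasing, and it vanishes on optimal trajectories. Where $V$ is $C^1$,
$$\dot g=\ell(x,u)+\nabla V(x)^\top f(x,u),\qquad \min_{v\in\mathbb U}\big[\ell(x,v)+\nabla V(x)^\top f(x,v)\big]=0. \tag{3}$$

**Lemma 2.** *Let $W\in\mathcal W_\varepsilon$ and $x\in\mathcal B_{2r}$. Then $|\phi(x)-V(x)|\le\varepsilon V(x)$, and every plan from $x$ satisfies $V(x(t))\le3V(x)$ and*
$$g(T)\le C\varepsilon\|x\|^2,\qquad \|u\|_{L^2}+\max_t\|x(t)\|\le C\|x\|. \tag{4}$$
*If $g(h)\le\theta h\|x\|^2$ for all plans from $\mathcal B_r$ and some $\theta\le c$, then $\Lambda_W(h)\le C\theta$. In particular, $\Lambda(\varepsilon,h)\le C\varepsilon/h$ for $\varepsilon\le ch$.*

*Proof.* Comparison with an optimal input gives, for every plan,
$$(1-\varepsilon)\big(V(x)+g(T)\big)\le\phi(x)\le(1+\varepsilon)V(x).$$
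Thus $g(T)\le4\varepsilon V(x)$, and the first claims follow from (1). If $g(h)\le\theta h\|x\|^2$, then (1) gives $V(x(h))\le V(x)-(1-C\theta)J_h(x,u)$. So $\mathcal B_r$ is invariant at the sampling instants, and summation gives the bound on the loss. ∎

A plan minimizes $J_T$ among all inputs with the same end point. The cost and the end point are $C^1$ functions of $u\in L^2$, so the multiplier rule [15, Secs. 2.3, 2.4, 6.1] applies. It yields $p_0\in\{0,1\}$ and $p(\cdot)$, not both zero, such that for almost all $t$
$$\dot p=-p_0\nabla Q-(\partial_xf)^\top p,\qquad u(t)\in\arg\min_{v\in\mathbb U}\big[p_0v^\top Rv+p^\top G(x)v\big]. \tag{5}$$
If $W$ is Lipschitz near $x(T)$, one can take $p_0=1$ and $p(T)$ in the generalized gradient of $W$ at $x(T)$. For $p_0=1$, the minimizer in (5) is a Lipschitz function of $G(x)^\top p$.

## III. Main Results

### A. Bounds that are uniform in the sampling period

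For a trajectory on $[0,T]$, let $\Phi$ be the transition matrix of $\partial_xf(x(t),u(t))$, and let $\beta(t):=\Phi(T,t)G(x(t))$.

**Assumption 2.** Every optimal trajectory from $\mathcal B_r$, including the constant one at the origin, satisfies
$$\int_{\{t\in[0,T]\,:\,u(t)\in\operatorname{int}\mathbb U\}}\beta(t)\beta(t)^\top dt\succ0 .$$

*Remark 1.* Consider $\dot x_i=x_{i+1}$ for $i<n$ and $\dot x_n=a_n(x)+\gamma(x)u$, with $\gamma$ nowhere zero. Here Assumption 2 holds as soon as each of these optimal inputs is unsaturated on a subset of $[0,T]$ of positive measure. Indeed, let $p=\Phi(T,\cdot)^\top\xi$ and suppose $p_n=0$ on that set. The adjoint equation gives successively $p_{n-1}=\dots=p_1=0$ almost everywhere on it, so $\xi=0$.

The next lemma shows that a plan can be stretched in time, and its starting point moved, without changing its end point.

**Lemma 3.** *Under Assumption 2, there is $\kappa\in(0,\min\{r,T/2\})$ with the following property. Let $W\in\mathcal W_\varepsilon$ with $\varepsilon\le\kappa$, and consider a plan from $x\ne0$ with $V(x)\le r+\kappa$. Set $\rho:=\|x\|$ and*
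$$I:=\{t\in[\kappa,T]:\operatorname{dist}(u(t),\mathbb R^m\setminus\mathbb U)\ge\kappa\}.$$
*Then $\int_I\beta\beta^\top dt\succeq\kappa I_n$. Moreover, for $s\in[0,\kappa]$ and $|\theta|,\|\zeta\|\le c$, there is an admissible trajectory from $z=x(s)+\rho\zeta$ to $x(T)$ of duration $(1+\theta)(T-s)$, whose cost $\Psi(\theta,z)$ satisfies:*

1. *$\Psi(0,x(s))=\int_s^T\ell(x(t),u(t))\,dt$;*
2. *the second derivatives of $\rho^{-2}\Psi$ with respect to $(\theta,\zeta)$ are bounded by $C$.*

*Proof. Gramian.* Suppose the bound fails for plans $(x_k(\cdot),u_k)$ with $\kappa_k\to0$. Along a subsequence, the inputs converge weakly to some $\bar u$ and the states uniformly to $\bar x(\cdot)$, with $\bar x(0)\in\mathcal B_r$. By (4) and the continuity of $V$,
$$\lim_kJ_T(x_k(0),u_k)=V(\bar x(0))-V(\bar x(T))\le J_T(\bar x(0),\bar u).$$
Lower semicontinuity forces equality. Hence the limit is optimal and $\int u_k^\top Ru_k\to\int\bar u^\top R\bar u$. So $u_k\to\bar u$ strongly in $L^2$ and, along a further subsequence, almost everywhere.

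Then $\beta_k\to\bar\beta$ uniformly, and almost every $t$ with $\bar u(t)\in\operatorname{int}\mathbb U$ lies in $I_k$ for all large $k$. By Fatou's lemma, the Gramian of the limit trajectory is singular. This contradicts Assumption 2.

*Comparison trajectories.* For $\alpha\in\mathbb R^n$, solve
$$\dot\xi=(1+\theta)f\big(\xi,\;u+\rho\,\mathbf 1_I\beta^\top\alpha\big),\qquad \xi(s)=x(s)+\rho\zeta,$$
on $[s,T]$. The input is admissible for $\|\alpha\|\le c$. After a change of time, $\xi$ is a trajectory of duration $(1+\theta)(T-s)$ with cost $(1+\theta)\int_s^T\ell\,dt$.

Divide states and inputs by $\rho$. The rescaled data $a(\rho\,\cdot)/\rho$, $G(\rho\,\cdot)$, and $Q(\rho\,\cdot)/\rho^2$ are bounded in $C^2$ on bounded sets, uniformly in $\rho$. By (4), the rescaled plan is bounded and its input is bounded in $L^2$. Thus the rescaled end point and cost have uniformly bounded derivatives up to order two in $(\theta,\zeta,\alpha)$.

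At zero, the derivative of the rescaled end point with respect to $\alpha$ is the Gramian. The implicit function theorem gives $\alpha(\theta,\zeta)$ with $\alpha(0,0)=0$ and $\xi(T)=x(T)$, on a uniform neighborhood and with uniform $C^2$ bounds. ∎

**Theorem 1.** *Under Assumption 2, for all $\varepsilon\le c$ and all $h\in(0,T]$,*
$$\Lambda(\varepsilon,h)\le C\sqrt\varepsilon .$$
*If, moreover, $\nabla V$ is locally Lipschitz on $\mathcal D$, then $\Lambda(\varepsilon,h)\le C\varepsilon$.*

*Proof. General case.* Lemma 2 covers $h\ge\sqrt\varepsilon$, so let $h<\sqrt\varepsilon\le\kappa$. Apply Lemma 3 with $s=h$ and $z=x(h)$, and set
$$\psi(\theta):=\Psi(\theta,z)+V(x(T))-V(z).$$
By dynamic programming, $\psi\ge0$. By (4), $\psi(0)=g(T)-g(h)\le C\varepsilon\rho^2$. Therefore
$$0\le\psi(-\sqrt\varepsilon)\le C\varepsilon\rho^2-\sqrt\varepsilon\,\psi'(0),$$
that is, $\psi'(0)\le C\sqrt\varepsilon\rho^2$.

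For $\theta=h/(T-h)$, the comparison trajectory has duration $T$ and the same terminal cost as the plan. It is a candidate in (2) from $x(h)$, so
$$\phi(x(h))\le\phi(x)-J_h(x,u)+C(\sqrt\varepsilon h+h^2)\rho^2\le\phi(x)-(1-C\sqrt\varepsilon)J_h(x,u),$$
where we used (1). By induction, $\phi$ does not increase along the closed loop, and $V\le r(1+\varepsilon)/(1-\varepsilon)\le r+\kappa$ at all sampling instants. Summation gives $J_\infty\le(1+\varepsilon)V(x_0)/(1-C\sqrt\varepsilon)$.

*Lipschitz gradient.* Lemma 2 covers $h>\kappa$, so let $h\le\kappa$ and $x\in\mathcal B_r$. If $p_0=0$ in (5), then $\beta^\top p(T)=0$ on $I$, so $p\equiv0$. Hence $p_0=1$, and $2Ru+G^\top p=0$ on $I$.

For a variation $(\delta x,\delta u)$ of the plan on $[s,T]$, the first variation of the running cost is
$$p(s)^\top\delta x(s)-p(T)^\top\delta x(T)+\int_s^T(2Ru+G^\top p)^\top\delta u\,dt.$$
In Lemma 3, $\delta x(T)=0$ and $\delta u$ is supported in $I$. Thus $\nabla_z\Psi(0,x(s))=p(s)$.

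On a ball of radius $c\rho$ around $x(s)$, the function $z\mapsto\Psi(0,z)+V(x(T))-V(z)$ is nonnegative and has a $C$-Lipschitz gradient. At the center it is at most $C\varepsilon\rho^2$. A step of length $\sqrt\varepsilon\rho$ against the gradient shows
$$\|p(s)-\nabla V(x(s))\|\le C\sqrt\varepsilon\rho,\qquad s\le\kappa .$$
Let $u^*$ be the minimizer in (3) at $x(s)$. By (3) and (5),
$$\dot g(s)\le(\nabla V-p)^\top G\,(u-u^*)\le C\|p-\nabla V\|^2\le C\varepsilon\rho^2 .$$
Lemma 2 with $\theta=C\varepsilon$ completes the proof. ∎

### B. Saturated optimal trajectories

Without Assumption 2, a bound on the slope of the terminal cost gives a weaker estimate that is still uniform in $h$.

**Theorem 2.** *Let $\nabla V$ be locally Lipschitz on $\mathcal D$. Let $W\in\mathcal W_\varepsilon$ be locally Lipschitz on $\mathcal D$, with $\|\nabla W(x)\|\le L\|x\|$ almost everywhere on $\mathcal B_{4r}$ and $1\le L\le c/\varepsilon$. Then*
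$$\Lambda_W(h)\le C\sqrt{\varepsilon L}\qquad\text{for all }h\in(0,T].$$

*Proof.* Consider a plan from $x\in\mathcal B_r$ with $\rho=\|x\|>0$. In (5), take $p_0=1$ and $\|p(T)\|\le CL\rho$. Then (4) and Grönwall's inequality give $\|p\|\le CL\rho$ on $[0,T]$. In particular, $u$ and $\dot g$ are absolutely continuous.

By strong convexity in (3), $\dot g\ge c\|u-u^*\|^2$, where $\|u^*\|\le C\rho$. At times with $\dot g\le\rho^2$, we therefore have $\|u\|+\|\dot x\|\le C\rho$ and $\|\dot p\|+\|\dot u\|\le CL\rho$. Differentiating (3) gives $|\ddot g|\le CL\rho^2$ at almost all such times.

So $\min\{\dot g/\rho^2,1\}$ is nonnegative and $CL$-Lipschitz, and its integral is at most $C\varepsilon$. Its maximum is then at most $C\sqrt{\varepsilon L}<1$. Apply Lemma 2. ∎

We now show that neither Lemma 2 nor Theorem 2 can be improved along a saturated trajectory.

**Assumption 3.** We have $m=1$ and $\mathbb U=[-1,1]$. There is $\bar x\in\mathcal B_r$ whose trajectory under $u\equiv1$ on $[0,T]$ has the following properties.

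(i) $V$ has a Lipschitz gradient near the trajectory, and $G^\top\nabla V<-2R$ along it.

(ii) There is $\nu\in\mathbb R^n$ with $\nu^\top\beta(0)=0$ and $\nu^\top\beta(t)\ge t$ on $[0,T]$.

By (3), part (i) says that $u\equiv1$ is optimal and the constraint is strictly active. Since $\dot\beta(0)=\Phi(T,0)[a,G](\bar x)$, part (ii) holds for all small $T$ whenever $G$ and the Lie bracket $[a,G]$ are linearly independent at $\bar x$.

**Theorem 3.** *Under Assumption 3, for all $\varepsilon\le c$ and $C\varepsilon\le h\le T$, there is $W\in\mathcal W_\varepsilon$ with*
$$\Lambda_W(h)\ge c\,\varepsilon/h .$$
*The error $W-V$ is supported in a fixed compact set that excludes the origin, and it has Lipschitz constant at most $C(1+\varepsilon/h^2)$. Consequently:*

1. *$\Lambda(\varepsilon,h)$ has the exact order $\varepsilon/h$ in this range.*
2. *If $\nabla V$ is locally Lipschitz on $\mathcal D$ and $C\le L\le c/\varepsilon$, the supremum of $\Lambda_W(h)$ over all $h$ and all $W$ as in Theorem 2 has the exact order $\sqrt{\varepsilon L}$.*

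*Proof. Expansions.* Write
$$d:=1-u\in[0,2],\qquad m_0:=\int_0^Td\,dt,\qquad m_1:=\int_0^Tt\,d\,dt,$$
and note that $m_0^2\le4m_1$. On a compact tube around the saturated trajectory, $\lambda:=-G^\top\nabla V-2R$ is positive and Lipschitz. There, (3) gives $\dot g=\lambda(x(t))d+Rd^2$.

The state deviates from the saturated trajectory by at most $C(\|x-\bar x\|+\int_0^td)$. Hence, for $x$ in a small ball $O$ around $\bar x$, every input with $m_0$ or $g(T)$ small keeps the state in the tube, and
$$c\int_0^td\le g(t)\le C\int_0^td . \tag{6}$$

Let $Y_x$ and $\beta_x$ be the end point and the function $\beta$ for $u\equiv1$ from $x$. By (i), $\beta_x(0)\ne0$ on $O$. Let $\nu_x$ be the component of $\nu$ orthogonal to $\beta_x(0)$. Since $\dot\beta_x$ depends continuously on $x$, we may shrink $O$ so that $\nu_x^\top\beta_x(t)\ge t/2$.

The end point under $d$ is $E=Y_x-\int_0^T\beta_xd\,dt+O(m_0^2)$. Using also $\|x(t)-x\|\le Ct$, we obtain
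$$\begin{aligned} g(T)&=\lambda(x)m_0+R\textstyle\int_0^Td^2\,dt+O(m_1),\\ E&=Y_x-m_0\beta_x(0)+O(m_1),\\ \nu_x^\top(Y_x-E)&\ge m_1/2-Cm_0^2 . \end{aligned} \tag{7}$$

*One well.* Let $K\ge1$ be large. Until $K$ is fixed, no constant depends on it. Let $\eta\le K^{-2}$ be small and $h\ge K^2\eta$. Set
$$\tau:=\min\{h/K,\sqrt\eta\}\ge K\eta,\qquad y_x:=Y_x-\eta\beta_x(0).$$
Fix $M$ with $M\|\beta_x(0)\|\ge\lambda(x)+1$ on $O$. By (7), there is $C_0>0$ with
$$g(T)+M\|E-y_x\|\ge\lambda(x)\eta+|m_0-\eta|-C_0m_1. \tag{8}$$
Put $S:=4C_0\eta/\tau^2\ge4C_0$ and
$$P_x(y):=M\|y-y_x\|+S\,|\nu_x^\top(y-y_x)|.$$
For the test input $d=(\eta/\tau)\mathbf 1_{[0,\tau]}$, we have $m_0=\eta$ and $m_1=\eta\tau/2$. So (7) gives
$$g(T)+P_x(E)\le\lambda(x)\eta+C\eta^2/\tau\le C_1\eta. \tag{9}$$

Let $D:=2C_1\eta$ and $w_x:=(D-P_x)_+$, and consider a plan from $x$ for the terminal cost $V-w_x$. It minimizes $g(T)-w_x(E)$, which is negative for the test input. Thus $w_x(E)>0$ and $g(T)\le D$, so $m_0\le C\eta$ by (6). The plan also satisfies (9), because its objective is at most that of the test input.

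Combine (8), (9), and the last line of (7). Since $S\eta^2\le C\eta^2/\tau$, this yields
$$|m_0-\eta|+Sm_1/4\le C\eta^2/\tau .$$
Hence $|m_0-\eta|\le C\eta/K$ and $m_1\le C\eta\tau\le C\eta h/K$. For large $K$,
$$\int_0^hd\ge m_0-\frac{m_1}{h}\ge\frac\eta2,\qquad\text{so}\qquad g(h)\ge c\eta . \tag{10}$$

*Many wells.* Let $N:=\max\{1,\lfloor t_0/h\rfloor\}$ for a small fixed $t_0>0$. Starting from $x_0=\bar x$, let $x_{k+1}$ be the state at time $h$ of a plan from $x_k$ for $V-w_{x_k}$. Since speeds are bounded, the concatenated trajectory up to $x_{N-1}$ stays in $O$.

By (3), $f(\bar x,1)\ne0$. On each step, $\int_0^hd\le Ch/K^2$. For small $O$ and large $K$, the mean velocity between any two of the points $x_0,\dots,x_{N-1}$ is therefore close to $f(\bar x,1)$. As $x\mapsto Y_x$ is bi-Lipschitz on $O$,
$$\|Y_{x_k}-Y_{x_j}\|\ge ch\ge cK^2\eta\qquad(j\ne k).$$
The support of $w_{x_k}$ lies within $C\eta$ of $Y_{x_k}$. So does the end point of every trajectory from $x_k$ with $g(T)\le D$. Fix $K$ so large that these neighborhoods are disjoint, and define
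$$W:=V-\sum_{k<N}w_{x_k}.$$

Plans from $x_k$ have $g(T)\le D$ for both $W$ and $V-w_{x_k}$, and the two objectives agree on such trajectories. The plans thus coincide, and the concatenation is the beginning of a closed-loop solution for $W$. By (10), its total cost is at least $V(\bar x)+cN\eta$, where $N\ge t_0/(2h)$.

The wells lie in the tube, where $V\ge c$. So $W\in\mathcal W_\varepsilon$ for $\eta=c\varepsilon$. The Lipschitz constant of $W-V$ is at most $M+CS\le C(1+\varepsilon/h^2)$.

Statement 1 now follows from Lemma 2. Statement 2 follows from Theorem 2 and the choice $h=C\sqrt{\varepsilon/L}$. ∎

### C. The linear-quadratic case

Let $f=Ax+Bu$ with $(A,B)$ controllable, $m=1$, and $\mathbb U=[-1,1]$. Let $Q$ be a positive definite quadratic form.

**Corollary 1.** *The function $V$ is convex, and $\nabla V$ is locally Lipschitz on $\mathcal D$. Moreover, for $\varepsilon\le c$:*

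1. *If no optimal input from $\mathcal B_r$ is saturated on all of $[0,T]$, for instance if $T>r/R$, then $\Lambda(\varepsilon,h)\le C\varepsilon$ for all $h\in(0,T]$.*
2. *Suppose that $n\ge2$, that $A$ has real eigenvalues, and that $|B^\top\nabla V|>2R$ on $[0,T]$ along some optimal trajectory from $\mathcal B_r$. Then both statements of Theorem 3 hold. In particular, $\sup_h\Lambda(\varepsilon,h)\ge c$, however small $\varepsilon$ is.*

*Proof.* Convexity is immediate. Near the origin, $V$ equals the cost $x^\top P_\infty x$ of the linear-quadratic regulator. Along optimal trajectories from a sublevel set, $\dot V=-\ell\le-cV$, so they all reach the interior of this region at a common time.

Applying the optimal input of $x$ from $x\pm\zeta$ up to that time gives $V(x+\zeta)+V(x-\zeta)-2V(x)\le C\|\zeta\|^2$ for small $\zeta$. A convex function with this property has a locally Lipschitz gradient [16, Sec. 3.3].

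By (3), optimal inputs are continuous. In case 1, each is unsaturated on an interval, so controllability gives Assumption 2 and Theorem 1 applies. Saturation on all of $[0,T]$ costs at least $RT$, which explains the condition $T>r/R$.

In case 2, symmetry allows us to assume $u\equiv1$, which gives Assumption 3(i). Choose $\nu\ne0$ in a two-dimensional invariant subspace of $A^\top$ such that $\nu^\top e^{AT}B=0$. By controllability, $\nu^\top\beta(t)=\nu^\top e^{A(T-t)}B$ is not identically zero. It solves a second-order linear equation with real characteristic roots, so its zero at $t=0$ is simple and is its only one. Rescaling $\nu$ gives Assumption 3(ii). ∎

### D. A free horizon

The test of [1] yields a constant $\sigma=c_e+c_\delta<1$ such that each state $x$ of the certified region admits an input with
$$(1-\sigma)J_T(x,u)+W(x_u(T;x))\le W(x). \tag{11}$$
By Lemma 2 and (1), every $W\in\mathcal W_\varepsilon$ satisfies (11) on $\{W\le r\}$ with $\sigma=C\varepsilon$.

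**Theorem 4.** *Let $W\ge0$ be lower semicontinuous and satisfy (11) on $\{W\le r\}$ with $0\le\sigma<1$. Replace (2) by*
$$\phi^\circ(x):=\min_{\tau\in[T,2T],\;u}\;(1-\sigma)J_\tau(x,u)+W(x_u(\tau;x)).$$
*Then, for every $h\in(0,T]$ and $W(x_0)\le r$, the closed-loop cost is at most $W(x_0)/(1-\sigma)$. For $W\in\mathcal W_\varepsilon$ with $\varepsilon\le c$ and $\sigma=C\varepsilon$, it is at most $(1+C\varepsilon)V(x_0)$.*

*Proof.* By (11), $\phi^\circ(x_0)\le W(x_0)\le r$. If $\phi^\circ(x)\le r$, a minimizer ends in $\{W\le r\}$. Remove its initial piece of length $h$.

If the remainder lasts at least $T$, it is a candidate from $x(h)$. Otherwise, append the input from (11). This gives a duration in $[T,2T)$ and does not increase the objective. In both cases,
$$\phi^\circ(x(h))\le\phi^\circ(x)-(1-\sigma)J_h(x,u),$$
and summation proves the claim. ∎

## IV. Examples of Instability

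### A. The saturated double integrator

We add an input bound to the first example of [1]:
$$\dot x_1=x_2,\qquad\dot x_2=u,\qquad|u|\le1,\qquad\ell=x_1^2+x_2^2+u^2 .$$

**Theorem 5.** *For every $T>0$, there is a state $\bar x$ with the following property. For every $\varepsilon\le c$, there are*

- *a terminal cost $W\in\mathcal W_\varepsilon$ with $W-V\in C_c^\infty$ and $\|\nabla(W-V)\|\le C/\varepsilon$, and*
- *a compact neighborhood $\mathcal E$ of $\bar x$ with $0\notin\mathcal E$,*

*such that, for every $h\le c\varepsilon$, all closed-loop solutions starting in $\mathcal E$ remain in $\mathcal E$.*

*Proof. Saturation.* Let $s$ be large. Braking and then applying a bang-bang input steers any state with $|x_1|\le3s$ and $|x_2|\le T$ to the origin in time $O(\sqrt s)$. Hence $V=O(s^{5/2})$ there. By convexity, $|\partial_1V|=O(s^{3/2})$ for $|x_1|\le2s$ and $|x_2|\le T$.

Equation (3) gives $|\partial_2V|\ge x_1^2-T|\partial_1V|$. This exceeds $2$ on the two boxes $s/2\le\pm x_1\le2s$, $|x_2|\le T$. Since $V$ is even, $\partial_2V<-2$ on one of them. So Assumption 3(i), and with it (6), holds at $\bar x=(\bar x_1,0)$, where $\bar x_1=s$ or $\bar x_1=-s$.

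*Terminal cost.* Let $\eta,\gamma>0$ be small. Until $\gamma$ is fixed, no constant depends on it. Use the scaled state $z:=((x_1-\bar x_1)/\eta^2,\;x_2/\eta)$ and the scaled moments $\mu_0:=m_0/\eta$ and $\mu_1:=m_1/\eta^2$. Direct integration shows that the end point $y$ satisfies
$$\begin{aligned}\pi_0(y)&:=(T-y_2)/\eta=\mu_0-z_2,\\ \pi_1(y)&:=(y_1-Ty_2+T^2/2-\bar x_1)/\eta^2=\mu_1+z_1 .\end{aligned}$$
For $\mu$ near $(1,2/3)$, the input
$$d_\mu(t):=\alpha\Big(1-\frac{t}{\tau\eta}\Big)_+,\qquad\alpha:=\frac{2\mu_0^2}{3\mu_1},\qquad\tau:=\frac{3\mu_1}{\mu_0},$$
is admissible and has the scaled moments $\mu$. By (6), its excess cost is at most $C_1\eta$ for small $\|z\|$.

Take a smooth $\chi:\mathbb R^2\to[0,1]$, supported in the unit disk, with $\chi(0)=1$. Set
$$W(y):=V(y)-2C_1\eta\;\chi\Big(\frac{\pi_0(y)-1}{\gamma},\frac{\pi_1(y)-2/3}{\gamma}\Big).$$
For small $\|z\|$, the input $d_\mu$ with $\mu=(1+z_2,\,2/3-z_1)$ reaches the center of the well. Its objective is below $V(x)$, so every plan ends in the well. The moments of the plan thus satisfy
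$$\mu=(1+z_2,\;2/3-z_1)+O(\gamma). \tag{12}$$

*Shape of the plan.* Let $d$ be a plan, and let $d_\mu$ have the same moments. Both inputs reach the same end point, so the running cost of $d$ is at most that of $d_\mu$.

Write $d_\mu=b+(-b)_+$ with $b$ affine in $t$. Equality of the moments gives $\int b\,(d-d_\mu)=0$. Since $(-b)_+d_\mu=0$, we get $\int d_\mu(d-d_\mu)=\int(-b)_+d\ge0$. Therefore
$$\int_0^T(1-d)^2-\int_0^T(1-d_\mu)^2\ge\int_0^T(d-d_\mu)^2 .$$
The difference $e$ of the two state trajectories has $e_2(t)=\int_t^T(d-d_\mu)$. So $\int_0^T|e_2|\le2m_1$ and $|e_1|\le2m_1$, and the state costs differ by at most $C\eta^2$. It follows that $\int_0^T(d-d_\mu)^2\le C\eta^2$.

By (5) and $\|\nabla W(y)\|\le C/(\gamma\eta)$, the plan is Lipschitz with constant $C/(\gamma\eta)$, and so is $d_\mu$. Together with the integral bound, this gives
$$\max_t|d(t)-d_\mu(t)|\le C(\eta/\gamma)^{1/3}. \tag{13}$$

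*Trapping.* By (12), $\alpha=1+\tfrac32z_1+2z_2+O(\|z\|^2+\gamma)$. During one sampling period, $d_\mu$ and $z$ change by $O(h/\eta)$. In the time $t/\eta$, (13) thus shows that the closed loop obeys
$$z'=Fz+\begin{bmatrix}0\\ \omega\end{bmatrix},\qquad F=\begin{bmatrix}0&1\\-3/2&-2\end{bmatrix},$$
$$|\omega|\le C\big(\|z\|^2+\gamma+h/\eta+(\eta/\gamma)^{1/3}\big),$$
on each sampling interval that starts with $\|z\|$ small.

The matrix $F$ is Hurwitz. Let $F^\top P+PF=-I_2$ and $\mathcal E:=\{z^\top Pz\le\kappa^2\}$. Choose first $\kappa$, then $\gamma$, and then the upper bounds on $h/\eta$ and $\eta$ so small that $z^\top Pz$ strictly decreases on $\partial\mathcal E$. By induction over the sampling intervals, $\mathcal E$ is invariant.

The well stays away from the origin, so $\eta=c\varepsilon$ gives $W\in\mathcal W_\varepsilon$ and the bound on the gradient. ∎

*Remark 2.* Written as $\dot x_2=\operatorname{sat}(u)$, the system belongs to the class treated in [1]. The function $W$ is a fixed point of approximate value iteration with the error $W-\phi$. By Lemma 2 and (1), on any bounded domain this error is at most $C\varepsilon$ times the minimal cost over one horizon. So $W$ passes the test of [1] with $c_\delta=0$ and $c_e=C\varepsilon$. The same optimal control problem thus gives a loss $O(\varepsilon)$ for $h=T$ and an infinite loss for $h\le c\varepsilon$.

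*Remark 3.* The proof tolerates changes of $W$ by $C_1\eta/4$ in value and by $1$ in gradient. The function $(W-x^\top P_\infty x)/\|x\|^2$ is $C^1$ and vanishes near the origin, so it can be approximated by polynomials in $C^1$ on compact sets. Hence the trapping also occurs for polynomial terminal costs with relative error $2\varepsilon$ on any prescribed bounded domain.

### B. An unconstrained system constructed by converse optimality

Assumption 2 can also fail without constraints, and then a longer horizon need not help. Using converse optimality [17], let $\mathbb U=\mathbb R$, $k(x):=-\frac14(x_1+x_2\cos x_1)$, $v:=u-k(x)$, and
$$\dot x_1=-x_1+v,\qquad\dot x_2=-x_2+v\cos x_1,\qquad\dot x_3=-x_3+\sin^2x_2,$$
$$\ell=\tfrac12\|x\|^2-\tfrac12x_3\sin^2x_2-k(x)^2+u^2 .$$
Assumption 1 holds with $q=1/8$. Since $\ell+\frac{d}{dt}\frac14\|x\|^2=v^2$, we have $V=\frac14\|x\|^2$ and $g(t)=\int_0^tv^2$.

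**Theorem 6.** *For every $T>0$ and $\varepsilon\in(0,1/2]$, there are $\eta>0$ and a continuous $W\in\mathcal W_\varepsilon$ such that, for all $h\le\eta$, the closed loop starting at $\bar x=(\pi/2,0,0)$ stays at $\bar x$ forever.*

*Proof.* Let $0<\eta<T$ and $\bar y:=(\frac\pi2e^{\eta-T},0,0)$. A trajectory from $\bar x$ to $\bar y$ has $x_3(T)=0$. This forces $x_2\equiv0$, and hence $v\cos x_1=0$ almost everywhere.

So $\dot x_1=-x_1$ wherever $\cos x_1\ne0$. The trajectory can only wait at $\bar x$ and then decay, and the end point fixes the waiting time as $\eta$. Its excess cost is $\pi^2\eta/4<3\eta$.

Let $\Gamma(y)$ be the least excess cost of reaching $y$ from $\bar x$ at time $T$. By the compactness argument of Lemma 1, $\Gamma$ is lower semicontinuous. Hence there is a continuous $\omega$ with $\omega(0)=0$, $\omega(s)\ge s$, and
$$\Gamma(y)+\omega(\|y-\bar y\|)>\Gamma(\bar y)\qquad\text{for all }y\ne\bar y .$$
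Set $W(y):=V(y)-(3\eta-\omega(\|y-\bar y\|))_+$. For small $\eta$, this function lies in $\mathcal W_\varepsilon$. The unique plan from $\bar x$ ends at $\bar y$, so it waits at $\bar x$ on $[0,\eta]$. ∎

## V. Conclusion

In continuous time, an accurate terminal cost does not by itself guarantee that MPC with a fixed horizon is stable. Along regular optimal trajectories, the loss tends to zero with the error, uniformly in the sampling period. Along a saturated trajectory as in Assumption 3, the worst-case loss has the order $\varepsilon/h$, and in the double integrator sampling faster than a multiple of $\varepsilon$ can destroy stability. A horizon that outlasts the saturation (Corollary 1), a bound on the slope (Theorem 2), and a free horizon (Theorem 4) each prevent this under the stated hypotheses.

The lower bounds are worst-case statements, and we do not claim that typical regression errors attain them. We have not determined whether the exponent $1/2$ in Theorem 1 is optimal for nonsmooth value functions. Saturation that is not strict, and state constraints, also remain open.
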